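# Nonlinear Butterfly-Net2: Depth-Independent Group Width for the Fourier Transform in the $\ell^1\to\ell^\infty$ Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Butterfly-Net2 (BNet2) has $O(N)$ parameters when its number of channels per group is bounded. Existing error bounds for the $N$-point Fourier transform require that number to grow with $N$. This paper shows that the ReLU nonlinearity removes the growth. For $N=2^L$, a BNet2 with $O(\log^4(1/\epsilon))$ channels per group computes every Fourier coefficient of every real vector $f$ to within $\epsilon\|f\|_1$. Consequently, for each $p\ne2$, $O(N)$ parameters give any fixed relative accuracy on the unit ball of $\ell^p$. In contrast, a BNet2 that computes a linear map needs $\Omega(\log L/\log\log L)$ channels per group for relative error $1/2$, for every $p$. For $p=2$ the same lower bound holds for ReLU networks with Lipschitz constant $O(\sqrt N)$, and the unrestricted case remains open.

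## 1 Introduction

Convolutional networks for PDEs and signal processing are often modelled on a fast linear algorithm. The algorithm fixes the wiring and supplies one choice of weights, and its error bound becomes the approximation theorem of the network. Whether the activation function lets the same wiring do better is a separate question. We study it for BNet2, which Xu, Li and Cheng [1] obtained by simplifying Butterfly-Net [2]. With input and output length $N=2^L$ and $r$ channels per group, BNet2 has $\Theta(r^2N)$ parameters. The count $O(N)$ in [1] takes $r$ bounded. In that regime, the error bound of [1] for the Fourier transform (FT) initialization grows exponentially in $L$.

Error growth with depth is a familiar issue for the butterfly algorithm [3]. Börm, Börst and Melenk [4], improving on earlier analyses such as [5], showed that an interpolation degree of order $\log L$ suffices at fixed accuracy. The Frobenius norm guarantees for algebraic butterfly factorizations [6, 7] carry a factor $\sqrt L$. All these methods are linear in the input. Whether nonlinear gates help to compute linear maps has been studied for Boolean circuits [8, 9]. We know of no earlier result of this kind for butterfly approximations of the FT.

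This paper constructs BNet2 weights whose error does not grow with depth. The network stores moments of the unwrapped phases of the summands, and these pass through a layer without truncation error. It approximates only after detecting cancellation, and each error is charged to the mass that cancelled. The same accounting makes the Misra–Gries summary mergeable [10]. Higher moments are controlled by a locally concave function, in the spirit of Bellman function proofs of the John–Nirenberg inequality [11]. Products are approximated by polarization, as in [12].

The results are as follows. (1) A bias-free ReLU BNet2 with $r=O(\log^4(1/\epsilon))$ has error at most $\epsilon\|f\|_1$ in every output, for all $L$ and all real $f$ (Theorem 3, the main result). (2) For each $p\neq2$, bounded $r$ gives any fixed relative accuracy on the $\ell^p$ unit ball (Corollary 4). (3) No BNet2 that computes a linear map has either property, and for $p=2$ a nonlinear network with Lipschitz constant $O(\sqrt N)$ also needs unbounded $r$ (Proposition 5). The constants are large, so the separation is asymptotic. We make no claim about training.

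## 2 Butterfly-Net2

Write $[n]=\{0,\dots,n-1\}$ and $\sigma(s)=\max(s,0)$. The input $f\in\mathbb R^N$, with $N=w2^L$ and $L\ge1$, is indexed by $t\in[N]/N$. The target is
$$(\mathcal Kf)(\xi)=\sum_t e^{-2\pi i\xi t}f(t),\qquad \xi\in[K].$$

### 2.1 BNet2 Revisit

For $1\le\ell\le L$, the network of [1] has hidden variables $Z^{(\ell)}_{g,h}\in\mathbb R^r$, with group $g\in[2^\ell]$ and position $h\in[2^{L-\ell}]$. Here $r$ counts real channels.

- **Layer 0:** $Z^{(1)}_{g,h}=\sigma(b^{(0)}_g+W^{(0)}_gf_h)$, where $f_h$ is the $h$-th run of $2w$ samples.
- **Layer $\ell=1,\dots,L-1$:**
$$Z^{(\ell+1)}_{g,h}=\sigma\Big(b_g^{(\ell)}+W^{(\ell)}_{g,0}Z^{(\ell)}_{\lfloor g/2\rfloor,2h}+W^{(\ell)}_{g,1}Z^{(\ell)}_{\lfloor g/2\rfloor,2h+1}\Big).$$
- **Layer $L$:** The real and imaginary parts of the output $\mathcal B(f)(\xi)$ are linear functions of $Z^{(L)}_{g,0}$, where $g=\lfloor 2^L\xi/K\rfloor$.

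The weights do not depend on $h$. We associate with $Z^{(\ell)}_{g,h}$ the frequency interval $K2^{-\ell}[g,g+1)$ and the time interval $2^{\ell-L}[h,h+1)$.

### 2.2 Parameter Counts and Errors

The network has $O(rw+r^22^L+rK)$ parameters. For $N=K=2^L$ we use the relative error
$$\epsilon_p(\mathcal B)=\sup_{f\in\mathbb R^N,\ \|f\|_p\le1}\frac{\|\mathcal Kf-\mathcal B(f)\|_p}{\|\mathcal K\|_p},\qquad \|\mathcal K\|_p=N^{\max(1/p,\,1-1/p)}.$$
For linear $\mathcal B$ this is the relative operator norm used in [1], taken over real inputs.

## 3 Nonlinear Fourier Transform Initialization

View a partial Fourier sum as a collection of masses $|f(t)|$ with real phases $\phi_t-xc_t$, where $x\in[0,1]$ locates $\xi$ inside a band. The sum equals $F(i,ix)$, where
$$F(y,z)=\sum_t|f(t)|\,e^{\phi_ty-c_tz}.$$
Narrowing the band is a linear substitution in $F$, and translating the block multiplies $F$ by an exponential. Both operations act exactly on Taylor polynomials. Truncation matters only when $F$ is evaluated, and it is harmless while the phases stay near zero. We therefore keep $q$ versions of $F$, with the phase measured from $q$ different directions, and let the network select among them.

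### 3.1 Preliminary

Let $\gamma=2\pi/q$, where $q$ is a sufficiently large even integer. Let $M=2^n\ge\gamma^{-4}$, and let $d$ be an integer with $2^{-d}\le\gamma^4$. In this subsection and in Appendices A and B, constants in $O(\cdot)$ are independent of $\gamma$, $M$ and $d$.

**Series.** Let $\mathcal A$ be the space of entire functions $F=\sum F_{ab}y^az^b$ with real coefficients. Let $\|\cdot\|$ denote the supremum over $|y|\le2$, $|z|\le4$, also for functions of only one of the two variables. Put
$$\operatorname{osc}F=\|F(y,z)-F(y,0)\|,\qquad |F|_*=\sup_{a,b}2^a4^b|F_{ab}|\le\|F\|.$$
The truncation $\Pi F$ keeps the terms with $a+b<d$. Summing the geometric tail gives
$$|(F-\Pi F)(i,z)|\le 8\cdot2^{-d}\|F\|\qquad(|z|\le3/2).\tag{1}$$
The *slices* of $F$ are $F_x(y)=F(y,xy)$ for $x\in[0,1]$. We write $P=1+y^2$, which vanishes at $y=i$. For an entire function $V=\sum V_bz^b$ with complex coefficients, put
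$$V^\uparrow=\sum_b(\operatorname{Re}V_b+y\operatorname{Im}V_b)z^b\in\mathcal A .$$
Then $V^\uparrow(i,\cdot)=V$ and $\|V^\uparrow\|\le3\|V\|$.

**A convex cone.** Consider real entire functions $F(y)=A_0+A_1y+A_2y^2/2+\cdots$, and write $A(F)=(A_0,A_1,A_2)$. When $A_0>0$, define the mean $\theta=A_1/A_0$ and the variance $v=A_2/A_0-\theta^2$. For complex $y,\omega$ with $|y|\le2$ and $|\omega|=1$, set
$$\Psi_{y,\omega}(A)=A_0\Big[\operatorname{Re}\big(\omega e^{\theta y+vy^2/2}\big)+e^{\theta\operatorname{Re}y}\big(v/4-50v^2\big)\Big].$$
Let $\mathcal C$ be the convex cone of those $F$ that satisfy the linear inequalities
$$\operatorname{Re}(\omega F(y))\le\nabla\Psi_{y,\omega}(1,\theta',\eta')\cdot A(F)\tag{2}$$
for all $|y|\le2$, $|\omega|=1$ and $\theta',\eta'\in[-50\gamma,50\gamma]$. We also use the sublinear functional
$$\mu(F)=\max_{|\vartheta|\le50\gamma}\Big[A_0-\tfrac18\big(A_2-2\vartheta A_1+\vartheta^2A_0\big)\Big].$$

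**Messages.** A *message* of *mass* $m\ge0$ and *value* $U(z)$ is a family $F^j\in\mathcal A$, $j\in\mathbb Z/q\mathbb Z$, such that for all $j$ and all $x\in[0,1]$:

- (M1) $e^{ij\gamma}F^j(i,z)=U(z)$;
- (M2) $\operatorname{osc}F^j\le\gamma^2m$;
- (M3) $F^j_x\in\mathcal C$;
- (M4) $\max\{\mu(F^j_x),\mu(F^{j+1}_x)\}+\gamma^2\|F^j-e^{\gamma y}F^{j+1}\|\le m$.

A nonnegative linear combination of messages is a message, with the same combination of masses and of values. The network stores only the *truncation* $(m,(\Pi F^j)_j)$. The full series serve in the analysis.

**Lemma 1.**

(a) *Every message satisfies $|U(0)|\le(1+\gamma^2)m$ and $\|F^j\|=O(m)$.*

(b) *For entire $V$, define*
$$R^j(m,V)=(e^{-ij\gamma}V)^\uparrow+\Big(\gamma^{3/4}\big|\operatorname{Im}(e^{-ij\gamma}V(0))\big|+\gamma^{3/2}m\Big)P .$$
*If $|V(0)|\le(1-\gamma/8)m$ and $\operatorname{osc}V\le\gamma^2m/3$, this is a message of mass $m$ and value $V$.*

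(c) *If $E^j\in\mathcal A$, $\|E^j\|\le4\gamma^3m$, and all slices of $PE^j$ lie in $\mathcal C$, then $(PE^j)_j$ is a message of mass $m$ and value $0$.*

The next proposition takes the place of Chebyshev interpolation. Its error is proportional to the *loss* of mass.

**Proposition 2.** *Let $\nu\in[M]$, $c\in[0,1/M]$ and $\alpha\in\mathbb R$. There is a bias-free ReLU network, with an absolute number $n_0$ of hidden layers and width $O(\gamma^{-5}d^4)$, that has the following property. It maps the truncation of any message of mass $m$ and value $U$ to the truncation of a message of mass $m'\le m$ and value $U'$, where*
$$\|U'-U^\sharp\|=O(\gamma^{-1}2^{-d})\,(m-m'),\qquad U^\sharp(z)=e^{-i\alpha-cz}\,U\Big(\frac{i\nu+z}M\Big).$$

We call this network the *transfer network*. Lemma 1 and Proposition 2 are proved in Appendices A and B.

### 3.2 Nonlinear Initialization for BNet2

Fix $\gamma$, and then fix $M=2^n\ge\gamma^{-4}$ with $n\ge n_0$. Both now count as absolute constants. Using $s=\sigma(s)-\sigma(-s)$, pad the transfer network to exactly $n$ hidden layers. Let $D$ be the least power of two with $D\ge2\pi M^2\max(1,K/2^L)$.

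Stage $a=0,1,\dots$ is stored in hidden layer $\ell_a=1+an$. Its *blocks* partition $[0,1)$ into intervals of length $\tau_a=2^{\ell_a-L}/D$. Its *bands* partition $[0,\infty)$ into intervals of length $\Omega_a=KM2^{-\ell_a}$. For a band $I$ and a block $B$ with left endpoints $\xi_I$ and $t_B$, put
$$u_{I,B}(x)=\sum_{t\in B}f(t)\,e^{-2\pi i(\xi_I+x\Omega_a)(t-t_B)} .$$
We construct messages whose values satisfy $U_{I,B}(ix)\approx u_{I,B}(x)$.

The frequency interval of $Z^{(\ell_a)}_{g,h}$ lies in one band $I$, and its time interval consists of $D$ blocks. The truncated messages for these $D$ pairs will be linear functions of $Z^{(\ell_a)}_{g,h}$, with coefficients independent of $h$. All biases are zero.

- **Layer 0:** Only the band $I=[0,\Omega_0)$ occurs. For $t\in B$, put $c_t=2\pi\Omega_0(t-t_B)\in[0,1/M]$. Let
$$V=\Pi\sum_{t\in B}f(t)e^{-c_tz},\qquad m=3\gamma^{-2}\sum_{b<d}4^b|V_b| .$$
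Lemma 1(b) gives the message $R^j(m,V)$. The coefficients $V_b$ are real and linear in $f$. The layer computes $\sigma(\pm V_b)$, and the truncated message is linear in these numbers.

- **From stage $a$ to stage $a+1$, while $\ell_{a+1}\le L$:** The frequency interval of a group in hidden layer $\ell_a$ is exactly a band $I'$ of stage $a+1$. Say it is the $\nu$-th of the $M$ parts of $I$. If a new block $B'$ consists of $B_0,\dots,B_{M-1}$, then
$$u_{I',B'}(x)=\sum_{k\in[M]}e^{-i\alpha_k-ic_kx}\,u_{I,B_k}\Big(\frac{\nu+x}M\Big),\tag{3}$$
where $\alpha_k=2\pi\xi_{I'}k\tau_a$ and $c_k=2\pi\Omega_{a+1}k\tau_a\le1/M$.

  During the next $n$ layers, every descendant group applies the transfer network with parameters $(\nu,c_k,\alpha_k)$ to the message of each $B_k$. The copies run side by side, and their hidden variables are concatenated whenever two positions merge. The message for $(I',B')$ is the sum of the $M$ results. Since $M$ divides $D$, the weights do not depend on the position.

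- **Remaining layers:** Fewer than $n$ hidden layers remain after the last stage. They copy and concatenate the messages. For $\xi=\xi_I+x\Omega_a$ in a band $I$ of the last stage, Layer $L$ outputs
$$\mathcal B(f)(\xi)=\sum_Be^{-2\pi i\xi t_B}\,(\Pi F^0_{I,B})(i,ix).$$

One hidden variable holds at most $DM$ copies of the transfer network or of a message. Hence $r=O(\max(1,K/2^L)\,d^4)$ channels suffice.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/2$, $N=w2^L$, $K\ge1$ and*
$$r\ge C\max(1,K/2^L)\log^4(1/\epsilon).$$
*Then there is a bias-free ReLU BNet2 $\mathcal B$, with depth $L$ and $r$ channels per group, such that*
$$\|\mathcal Kf-\mathcal B(f)\|_\infty\le\epsilon\|f\|_1\qquad\text{for all }f\in\mathbb R^N.\tag{4}$$

The proof is in Appendix C.

## 4 Approximation Power in $p$-Norms

Throughout this section $N=K=2^L$ and $L\ge2$.

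### 4.1 Nonlinear Networks

**Corollary 4.** *There is an absolute constant $C$ such that, if $p\in[1,\infty]$, $p\ne2$, $0<\epsilon\le1/2$ and*
$$r\ge C\Big(\frac{\log(1/\epsilon)}{|1/2-1/p|}\Big)^4,$$
*then some ReLU BNet2 has $\epsilon_p(\mathcal B)\le\epsilon$. For fixed $p$ and $\epsilon$, $O(N)$ parameters therefore suffice.*

Appendix C derives this from Theorem 3 by soft thresholding. Biases are used only when $p<2$.

### 4.2 Linear against Nonlinear

**Proposition 5.** *Let $\mathcal B$ be a BNet2 with ReLU or identity activation and $\epsilon_p(\mathcal B)\le1/2$. Assume one of the following:*

(i) *$\mathcal B$ is a linear map and $p\in[1,\infty]$;*

(ii) *$p=2$ and $\mathcal B$ has Euclidean Lipschitz constant at most $\Lambda_0\sqrt N$, where $\Lambda_0\ge1$ is fixed.*

*Then $r\ge(1/4-o(1))\log L/\log\log L$ as $L\to\infty$.*

The proof, in Appendix D, does not use weight sharing. Case (i) therefore covers the FT initialization of [1] and every butterfly factorization on contiguous dyadic blocks. The radix-2 FFT is outside this class, since it reorders its input.

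**Remark 6.** The kink of the ReLU is needed for (4). Suppose the activation is everywhere differentiable and (4) holds with $\epsilon=1/2$. Then the Jacobian at $0$ is within $1/2$ of $\mathcal K$ in every entry, and Lemma 9 gives the lower bound of Proposition 5.

We do not know whether the Lipschitz hypothesis in (ii) can be dropped. We also claim no uniform Lipschitz bound for the networks of Theorem 3, and the exponent $4$ has not been optimized.

## References

[1] Z. Xu, Y. Li, X. Cheng. Butterfly-Net2: Simplified Butterfly-Net and Fourier transform initialization. arXiv:1912.04154.

[2] Y. Li, X. Cheng, J. Lu. Butterfly-Net: Optimal function representation based on convolutional neural networks. arXiv:1805.07451.

[3] E. Candès, L. Demanet, L. Ying. A fast butterfly algorithm for the computation of Fourier integral operators. arXiv:0809.0719.

[4] S. Börm, C. Börst, J. M. Melenk. An analysis of a butterfly algorithm. arXiv:1703.01941.

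[5] S. Kunis, I. Melzer. A stable and accurate butterfly sparse Fourier transform. *SIAM J. Numer. Anal.* 50, 2012.

[6] Q.-T. Le, L. Zheng, E. Riccietti, R. Gribonval. Butterfly factorization with error guarantees. arXiv:2411.04506.

[7] D. Persson, P. G. Beckman, T. Chen, D. Halikias, C. Musco. A recursive butterfly factorization with optimality guarantees. arXiv:2607.29361.

[8] S. Jukna, G. Schnitger. Min-rank conjecture for log-depth circuits. arXiv:1005.1009.

[9] Nonlinear gates help compute linear Boolean maps. arXiv:2612.48834.

[10] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, K. Yi. Mergeable summaries. *ACM Trans. Database Syst.* 38, 2013.

[11] L. Slavin, V. Vasyunin. Sharp results in the integral-form John–Nirenberg inequality. *Trans. Amer. Math. Soc.* 363, 2011.

[12] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

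## A The Cone and the Proof of Lemma 1

Directly from the definition of $\mu$,
$$\mu(F)=O(\|F\|),\qquad\mu(P)\le1,\qquad\mu(a+by)=a+O(\gamma^2|a|+\gamma|b|).\tag{5}$$

**Lemma 7.** *There are absolute constants $C_1>0$ and $\beta\in(0,1/10]$ such that the following hold for small $\gamma$ and real entire functions $F,G$ of $y$.*

(a) *If $a,b\in\mathbb R$ and $t\ge C_1(\gamma^2|a|+\gamma|b|+\|G\|)$, then $a+by+G+tP\in\mathcal C$.*

(b) *If $F\in\mathcal C$ and $\mu(F)\le m$, then $\operatorname{Re}F(i)\le m$ and $\|F-m\|\le25|F(i)-m|$.*

(c) *Let $F\in\mathcal C$, $\mu(F)\le1$, $|F(i)-1|\le5\gamma$, and let $\phi$ be real with $|\phi|\le3\beta/2$. Then $e^{\phi y}F\in\mathcal C$ and $\mu(e^{\phi y}F)\le\mu(F)$. If also $|\phi|\ge\beta/3$, then $\mu(e^{\phi y}F)\le1-\beta^2/100$.*

*Proof.* Put $\psi(\theta,\eta)=\Psi_{y,\omega}(1,\theta,\eta)$, so that $v=\eta-\theta^2$. The affine part of $\psi$ at the origin is $\operatorname{Re}[\omega(1+\theta y+\eta y^2/2)]+\eta/4$. Its quadratic part is
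$$-\frac{\theta^2}4+\Big(\frac{\operatorname{Re}(\omega y^3)}2+\frac{\operatorname{Re}y}4\Big)\theta\eta+\Big(\frac{\operatorname{Re}(\omega y^4)}8-50\Big)\eta^2\ \le\ -\frac{\theta^2}4+\frac92|\theta\eta|-48\eta^2 .$$
This is negative definite, because $(9/2)^2<48$. By compactness there is $\beta\in(0,1/10]$ such that $\psi$ is concave on $[-2\beta,2\beta]^2$ for all $y,\omega$.

We have $\nabla\Psi(1,\theta,\eta)=(\psi-\theta\psi_\theta-\eta\psi_\eta,\ \psi_\theta,\ \psi_\eta)$. Hence the right side of (2) minus the left side equals
$$\frac{A_2}4-\operatorname{Re}\Big[\omega\Big(F(y)-A_0-A_1y-\frac{A_2y^2}2\Big)\Big]+O\big(\gamma^2|A_0|+\gamma|A_1|+\gamma|A_2|\big),\tag{6}$$
and the last term vanishes when $\theta'=\eta'=0$.

(a) Expression (6) is linear in $F$. It is at least $1/4$ for $P$. It is $O(\gamma^2|a|+\gamma|b|)$ for $a+by$, and $O(\|G\|)$ for $G$.

(b) Taking $\theta'=\eta'=0$ gives $\|F-A_0-A_1y-A_2y^2/2\|\le A_2/4$. In particular $A_2\ge0$. Since $A_0-A_2/8\le\mu(F)\le m$,
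$$\operatorname{Re}F(i)\le A_0-A_2/4\le m-A_2/8 .$$
With $\delta=|F(i)-m|$, it follows that $A_2\le8\delta$, $|A_0-m|\le\delta$ and $|A_1|\le\delta+A_2/4\le3\delta$. Thus $\|F-m\|\le\delta+6\delta+16\delta+2\delta=25\delta$.

(c) The bounds in (b), with $m=1$ and $\delta\le5\gamma$, show that $(A_1/A_0,A_2/A_0)\in[-50\gamma,50\gamma]^2$. Use this point in (2). Euler's identity for the homogeneous function $\Psi$ gives $\operatorname{Re}(\omega F(y))\le\Psi_{y,\omega}(A(F))$ for all $\omega$. Equivalently,
$$\big|F(y)-A_0e^{\theta y+vy^2/2}\big|\le A_0e^{\theta\operatorname{Re}y}(v/4-50v^2).\tag{7}$$
Passing to $\tilde F=e^{\phi y}F$ preserves $A_0$ and $v$, and replaces $\theta$ by $\theta+\phi$. So $\tilde F$ also satisfies (7). Its normalized moments $(\theta+\phi,\ v+(\theta+\phi)^2)$ lie in $[-2\beta,2\beta]^2$. There $\psi$ lies below its tangent planes, which gives (2) for $\tilde F$.

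Finally, the expression maximized in $\mu(F)$ equals $A_0[1-(v+(\theta-\vartheta)^2)/8]$. Therefore
$$\mu(\tilde F)=\mu(F)-\frac{A_0}8\operatorname{dist}\big(\theta+\phi,[-50\gamma,50\gamma]\big)^2 .$$
If $|\phi|\ge\beta/3$, the subtracted term is at least $\beta^2/72-O(\gamma)$. ∎

*Proof of Lemma 1.* (a) Apply Lemma 7(b) to the slices at $x=0$. It gives $\operatorname{Re}(e^{-ij\gamma}U(0))\le m$ for all $j$, so $|U(0)|\le m/\cos(\gamma/2)$. It then gives $\|F^j_0\|=O(m)$, and (M2) gives $\|F^j\|=O(m)$.

(b) Write $a+ib=e^{-ij\gamma}V(0)$. Then
$$R^j=a+by+G+(\gamma^{3/4}|b|+\gamma^{3/2}m)P,\qquad G(y,0)=0,\quad\|G\|\le\gamma^2m .$$
This gives (M1) and (M2), and Lemma 7(a) gives (M3). By (5) and the Cauchy–Schwarz inequality,
$$\mu(R^j_x)\le a+2\gamma^{3/4}|b|+O(\gamma^{3/2}m)\le|V(0)|+O(\gamma^{3/2}m).$$
The second term of (M4) is $O(\gamma^2m)$. Since $|V(0)|\le(1-\gamma/8)m$, (M4) follows.

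(c) Conditions (M1) and (M3) are immediate. Conditions (M2) and (M4) follow from $\|PE^j\|=O(\gamma^3m)$. ∎

## B The Transfer Network

### B.1 Division and Multiplication

For $F\in\mathcal A$, expand $F/P$ as a power series at the origin. Then
$$|\Pi(F/P)|_*\le2\|F\|+2^d\|F(i,\cdot)\| .\tag{8}$$
Indeed, let $V=F(i,\cdot)$. The real series $F-V^\uparrow$ vanishes at $y=\pm i$, and $|P|\ge3$ on $|y|=2$. So $(F-V^\uparrow)/P$ is entire, with norm at most $\frac43\|F\|$. Each coefficient of $y^az^b$ in $V^\uparrow/P$ is $\pm\operatorname{Re}V_b$ or $\pm\operatorname{Im}V_b$. This accounts for the second term of (8).

A ReLU network is continuous, so it must interpolate between the alternatives it selects from. The next lemma keeps the interpolation error inside the cone.

**Lemma 8.** *Let $\kappa$ be a positive integer. There is a bias-free ReLU network of absolute depth and width $O(\kappa\gamma^{-4}d^4)$ with the following property. Its inputs are a scale $m>0$, a number $\lambda m$ with $\lambda\in[0,1]$, and a real polynomial $H$ of total degree less than $d$. If $|H|_*\le\kappa m$, its output is a polynomial*
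$$\lambda\odot H=\lambda H+E,\qquad\|E\|\le\gamma^4\min\{\lambda m,\ (1-\lambda)m,\ |H|_*\},$$
*and all slices of $PE$ lie in $\mathcal C$. If $\lambda=0$, the output is $0$ for every $H$.*

*Proof.* Let $J$ be a positive integer. Let $Q$ be the piecewise linear interpolant of $s^2$ at the points of $\mathbb Z/J$ in $[-\kappa-1,\kappa+1]$, extended affinely. The function $mQ(s/m)$ is a linear combination of $s$, $m$ and $O(\kappa J)$ terms $\sigma(s-km/J)$. By homogeneity we may take $m=1$.

On that interval, $Q(s)-s^2$ is $1/J$-periodic, is $1/J$-Lipschitz, and vanishes at $0$ and $1$. Hence, for $|s|\le\kappa$,
$$\Big|\tfrac12\big(Q(\lambda+s)-Q(\lambda)-Q(s)\big)-\lambda s\Big|\le\frac{\min\{\lambda,1-\lambda,|s|\}}J .$$
Apply this approximate product to each scaled coefficient $s=2^a4^bH_{ab}$, and undo the scaling. The result is $\lambda H+G$ with $\|G\|\le t$, where $t$ is the sum of the right sides over the at most $d^2$ coefficients.

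The network also computes $t$ and adds the constant $5C_1t$. Thus $E=G+5C_1t$. Since $\|PG\|\le5t$, Lemma 7(a) puts the slices of $PE$ in $\mathcal C$. The choice $J=\lceil(1+5C_1)d^2\gamma^{-4}\rceil$ gives the bound on $\|E\|$. When $\lambda=0$, both the approximate products and $t$ vanish identically. ∎

### B.2 Proof of Proposition 2

All maps below are positively homogeneous, and a message of mass $0$ is zero by Lemma 1(a). We keep $m$ in the formulas that define the network and take $m=1$ in all estimates.

Define the shift
$$SF(y,z)=e^{-cz}F\Big(y,\frac{\nu y+z}M\Big).$$
It commutes with multiplication by functions of $y$, and $\Pi SF$ depends only on $\Pi F$. On our domain $|(\nu y+z)/M|\le3$. Direct substitution and Cauchy's estimate give
$$(SF)_x=e^{-cxy}F_{(\nu+x)/M},\qquad\|SF\|\le2\|F\|,\qquad\operatorname{osc}SF=O(\gamma^4\|F\|).\tag{9}$$

**The network** has five steps.

1. *Detect cancellation.* Compute $s=(\Pi F^0)(i,0)$ and
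$$s_k=\frac{\sigma\big(\min\{\operatorname{Im}(se^{-i(k-1)\gamma}),\,-\operatorname{Im}(se^{-i(k+1)\gamma})\}\big)}{\sin\gamma}.$$
Then $s=\sum_ks_ke^{ik\gamma}$. Call $k$ *active* if $s_k>0$. There are at most two active indices. They are adjacent, and each satisfies $|\arg(se^{-ik\gamma})|<\gamma$.

   Let $\bar s=\sum_ks_k$, so that $\bar s\cos(\gamma/2)\le|s|\le\bar s$. Let $s_{\rm odd}$ be the sum over odd $k$. With $\chi(t)=\sigma(t)-\sigma(t-1)$, put
$$\lambda=\chi\Big(\frac{3s_{\rm odd}}{\bar s}-1\Big),\qquad\rho=\chi\Big(\frac{m-\bar s}{\gamma m}-1\Big).$$
The network computes only $\lambda\bar s$ and $\rho m$, which require no division.

2. *Form a fresh message.* Put $\tilde U=e^{-i\alpha}(S\Pi F^0)(i,\cdot)$ and $R^j=R^j\big((1-\tfrac34\gamma)m,\tilde U\big)$. Since $U^\sharp=e^{-i\alpha}(SF^0)(i,\cdot)$, estimate (1) and Lemma 1(a) give
$$\|\tilde U-U^\sharp\|=O(2^{-d}).\tag{10}$$

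3. *Form the exact candidates.* Let $\phi=\phi_{k,j}\in(-\pi,\pi]$ be congruent to $(k-j)\gamma-\alpha$ modulo $2\pi$. Put
$$G^{k,j}=\begin{cases}e^{\phi y}SF^k,&|\phi|\le\beta,\\(\cos\phi+y\sin\phi)SF^k+\sqrt\gamma\,mP,&|\phi|>\beta.\end{cases}$$
In both cases $e^{ij\gamma}G^{k,j}(i,\cdot)=U^\sharp$ exactly. Compute $H^{k,j}=\Pi\big((G^{k,j}-R^j)/P\big)$. By (8) and (10), $|H^{k,j}|_*\le C_2$ for an absolute integer $C_2$.

4. *Select a candidate.* Clip each scaled coefficient $2^a4^bH^{k,j}_{ab}$ to $[-4C_2s_k,4C_2s_k]$. Sum the clipped polynomials over even $k$ and over odd $k$, obtaining $H^{{\rm even},j}$ and $H^{{\rm odd},j}$. Each sum has at most one nonzero term. Using Lemma 8 with scale $\bar s$ and $\kappa=3C_2$, compute
$$H^j=H^{{\rm even},j}+\lambda\odot\big(H^{{\rm odd},j}-H^{{\rm even},j}\big).$$

5. *Output.* Using Lemma 8 with scale $m$ and the same $\kappa$, return
$$m'=m-\tfrac12\gamma\rho m,\qquad\Pi\Big(R^j+P\cdot\big((1-\rho)\odot H^j\big)\Big).$$

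Only truncations are needed in these steps. Apart from Lemma 8, they use linear maps, absolute values, and maxima or minima of two numbers. So the depth is absolute, and the width is $O(q^2d^2+q\gamma^{-4}d^4)$.

**Claim 1.** *If $\rho>0$, then $(R^j)_j$ is a message of mass $1-\frac34\gamma$ and value $\tilde U$.*

Here $|s|\le\bar s<1-\gamma$. By (1), (10) and (M2),
$$|\tilde U(0)|\le|s|+O(\gamma^2)\le(1-\tfrac18\gamma)(1-\tfrac34\gamma).$$
By (9) and (10), $\operatorname{osc}\tilde U=O(\gamma^4)$. So Lemma 1(b) applies.

**Claim 2.** *If $\rho<1$, then $|H^j|_*\le3C_2$, and there is a message $(\hat F^j)_j$ of mass $1$ and value $U^\sharp$ with $\Pi\hat F^j=\Pi(R^j+PH^j)$.*

Here $\bar s>1-2\gamma$. If $\lambda<1$, there is an active even index with $s_k>\bar s/3\ge1/4$, and its polynomials are not altered by the clipping. If $\lambda>0$, the same holds for an odd index. By Lemma 8, in all cases
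$$H^j=(1-\lambda)H^{k,j}+\lambda H^{k',j}+E^j,\qquad\|E^j\|\le\gamma^4\big|H^{k',j}-H^{k,j}\big|_*,\tag{11}$$
and the slices of $PE^j$ lie in $\mathcal C$. The indices $k,k'$ are active and independent of $j$. We take $k=k'$ when $\lambda\in\{0,1\}$. This gives the bound on $|H^j|_*$. Define
$$\hat F^j=(1-\lambda)G^{k,j}+\lambda G^{k',j}+PE^j .$$
It has the required truncation and satisfies (M1). By (9) and (11), its oscillation is $O(\gamma^4)$, which gives (M2).

To prove (M3), note that $1-2\gamma-O(\gamma^2)\le|s|\le1+O(\gamma^2)$ and $|U(ix)-s|=O(\gamma^2)$. So for the active index $k$ and every $x\in[0,1]$,
$$|F^k_x(i)-1|\le3\gamma+O(\gamma^2)\le5\gamma .$$
Write $\phi=\phi_{k,j}$ and $x'=(\nu+x)/M$.

- If $|\phi|\le\beta$, then $G^{k,j}_x=e^{(\phi-cx)y}F^k_{x'}$. By Lemma 7(c), it lies in $\mathcal C$ and $\mu(G^{k,j}_x)\le\mu(F^k_{x'})$.
- If $|\phi|>\beta$, we use $\|SF^k-1\|=O(\gamma)$, which follows from Lemma 7(b) and (M2). Thus $G^{k,j}_x$ differs from $\cos\phi+y\sin\phi+\sqrt\gamma P$ by $O(\gamma)$ in norm. It lies in $\mathcal C$ by Lemma 7(a), and $\mu(G^{k,j}_x)\le\cos\beta+O(\sqrt\gamma)$ by (5).

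The same holds for $k'$, so (M3) follows. The two cases and the last part of Lemma 7(c) also give, for $k$ and likewise for $k'$,
$$\mu(G^{k,j}_x)\le1-\beta^2/100\qquad\text{if }|\phi_{k,j}|\ge\beta/2.\tag{12}$$

It remains to check (M4) for the pair $j,j+1$. This involves four angles, with first index $k$ or $k'$ and second index $j$ or $j+1$.

Suppose $|\phi_{k,j}|>3\beta/4$. Then all four angles have modulus at least $\beta/2$. By (12), the left side of (M4) is at most $1-\beta^2/100+O(\gamma^2)\le1$.

Suppose $|\phi_{k,j}|\le3\beta/4$. Then all four angles have modulus at most $\beta$. Hence $G^{k,j}=e^{\gamma y}G^{k,j+1}$, and likewise for $k'$. If $\{k,k'\}=\{l,l+1\}$, put $\Delta=\|F^l-e^{\gamma y}F^{l+1}\|$. If $k=k'$, put $\Delta=0$. In the first case,
$$G^{l,j}-G^{l+1,j}=e^{\phi_{l,j}y}S\big(F^l-e^{\gamma y}F^{l+1}\big).$$
This series has norm $O(\Delta)$ and vanishes at $y=i$, and the same is true with $j+1$ in place of $j$. So in both cases (8) and (11) give $\|E^j\|+\|E^{j+1}\|=O(\gamma^4\Delta)$. Therefore $\|\hat F^j-e^{\gamma y}\hat F^{j+1}\|=O(\gamma^4\Delta)$.

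Condition (M4) for the input message gives $\mu(F^k_{x'}),\mu(F^{k'}_{x'})\le1-\gamma^2\Delta$. The left side of (M4) for $\hat F$ is thus at most
$$1-\gamma^2\Delta+O(\gamma^4\Delta)\le1 .$$
This proves Claim 2.

**Conclusion.** If $\rho=1$, then $(1-\rho)\odot H^j=0$ whatever $H^j$ is. If $\rho<1$, Claim 2 allows us to apply Lemma 8. In both cases
$$(1-\rho)\odot H^j=(1-\rho)H^j+\tilde E^j,\qquad\|\tilde E^j\|\le\gamma^4\rho,$$
and the slices of $P\tilde E^j$ lie in $\mathcal C$. By Lemma 1(c), $(P\tilde E^j)_j$ is a message of mass $\gamma\rho/4$ and value $0$.

The output polynomials are the truncations of
$$\rho R^j+(1-\rho)\hat F^j+P\tilde E^j,$$
where a term with coefficient zero is omitted. By Claims 1 and 2, this is a message of mass
$$\rho(1-\tfrac34\gamma)+(1-\rho)+\tfrac14\gamma\rho=m'$$
and value $U'=\rho\tilde U+(1-\rho)U^\sharp$. By (10), $\|U'-U^\sharp\|=O(2^{-d}\rho)$. Finally $\rho=2(m-m')/\gamma$. ∎

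## C Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Use the network of Section 3.2, and fix $\xi\in[K]$. At stage $a$, write $\xi=\xi_{I_a}+x_a\Omega_a$ with $x_a\in[0,1)$. Let $m_a$ be the total mass of the messages for the pairs $(I_a,B)$, and put
$$\mathcal E_a=\sum_B\big|U_{I_a,B}(ix_a)-u_{I_a,B}(x_a)\big| .$$

At stage $0$, the coefficient of $z^b$ in $\sum_{t\in B}f(t)e^{-c_tz}$ has modulus at most $M^{-b}\sum_{t\in B}|f(t)|$. Hence $\mathcal E_0\le2^{-d}\|f\|_1$ and $m_0\le6\gamma^{-2}\|f\|_1$.

The exponential factors in (3) have modulus one, and $x_a=(\nu+x_{a+1})/M$. So Proposition 2 gives
$$\mathcal E_{a+1}\le\mathcal E_a+O(2^{-d})(m_a-m_{a+1}).$$
This telescopes, and $\mathcal E_a=O(2^{-d})\|f\|_1$ at every stage.

We have $(\mathcal Kf)(\xi)=\sum_Be^{-2\pi i\xi t_B}u_{I_a,B}(x_a)$. By (1) and Lemma 1(a), the truncation in the output layer adds an error $O(2^{-d}m_0)$. Taking $d=\lceil\log_2(1/\epsilon)\rceil+O(1)$ proves (4). ∎

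*Proof of Corollary 4.* Apply the construction with accuracy $\eta=(\epsilon/3)^{1/|1/2-1/p|}$. Since $w=1$, a block of stage $0$ contains at most one sample, located at its left endpoint. Layer 0 therefore computes just the numbers $\sigma(\pm f(t))$. Write $\operatorname{soft}_\tau(s)=\sigma(s-\tau)-\sigma(-s-\tau)$.

*Case $p<2$.* Give the units of Layer 0 the bias $-\eta$. The network then processes $f'=\operatorname{soft}_\eta(f)$ in place of $f$. If $\|f\|_p\le1$, then $\|f'\|_1\le\eta^{1-p}$ and $\|f-f'\|_2\le\eta^{1-p/2}$. By Hölder's inequality, Parseval's identity and (4),
$$\|\mathcal Kf-\mathcal B(f)\|_p\le N^{1/p}\big(\eta^{1-p/2}+\eta^{2-p}\big)\le2\eta^{1/p-1/2}N^{1/p}\le\epsilon N^{1/p}.$$

*Case $p>2$.* Use only stages with $\ell_a\le L-1$, and let one more channel accumulate $\sum|f(t)|$. The estimate of $(\mathcal Kf)(\xi)$ and the number $\|f\|_1$ are then linear in the two variables that feed $Z^{(L)}_{\xi,0}$. Let this last variable apply $\operatorname{soft}_\tau$, with $\tau=\eta\|f\|_1$, to the real and imaginary parts of the estimate.

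If $|s-s^*|\le\tau$, then $|\operatorname{soft}_\tau(s)-s^*|\le\min(|s^*|,2\tau)$. So for $\|f\|_p\le1$ the error vector $e$ satisfies
$$\|e\|_2\le\|\mathcal Kf\|_2\le N^{1-1/p},\qquad\|e\|_\infty\le3\eta\|f\|_1\le3\eta N^{1-1/p}.$$
Hence $\|e\|_p\le\|e\|_2^{2/p}\|e\|_\infty^{1-2/p}\le(3\eta)^{1-2/p}N^{1-1/p}\le\epsilon N^{1-1/p}$. ∎

## D Proof of Proposition 5

A *level-$\ell$ rectangle* is the product of a dyadic set of $2^{L-\ell}$ consecutive frequencies and a dyadic set of $2^\ell$ consecutive samples. For a complex $N\times N$ matrix $\mathcal G$, put $T_0(\xi,t)=\mathcal G(\xi,t)e^{2\pi i\xi t}$. Let $T_\ell(\xi,t)$ be the mean of $T_0(\xi,\cdot)$ over the dyadic set of $2^\ell$ samples containing $t$. Expectations and probabilities refer to uniform $(\xi,t)$.

**Lemma 9.** *Fix $\Lambda\ge1$. Suppose that $\mathcal G$ has rank at most $r$ on every level-$\ell$ rectangle, $1\le\ell\le L$. Suppose also that $\mathbb E|T_0|\le\Lambda$ and that $\Pr(1/\Lambda\le|T_\ell|\le\Lambda)\ge1/\Lambda$ for all $\ell$. Then $r\ge(1/4-o(1))\log L/\log\log L$.*

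*Proof.* Constants may depend on $\Lambda$. We may assume $1\le r\le\log L$. In this proof, let $n=\lceil\log_2L\rceil$ and $\delta=\sqrt{n/L}$.

The function $\varphi(u)=\sqrt{1+|u|^2}$ is convex. So $\mathbb E\varphi(T_\ell)$ is nonincreasing in $\ell$, and it lies in $[1,1+\Lambda]$. Hence some $\ell\le L-2n$ satisfies
$$\mathbb E\varphi(T_\ell)-\mathbb E\varphi(T_{\ell+n})=O(\delta^2).$$
The left side is the expected excess of $\varphi(T_\ell)$ over the tangent plane at $T_{\ell+n}$. For $|u_0|\le\Lambda$, the excess at $u$ over the tangent plane at $u_0$ is at least a constant times $\min(|u-u_0|^2,|u-u_0|)$. Therefore
$$\mathbb E\big[\,|T_\ell-T_{\ell+n}|\,\mathbf 1_{|T_{\ell+n}|\le\Lambda}\big]=O(\delta).$$

By Markov's inequality and averaging, there is a level-$(\ell+n)$ rectangle $I\times B$ in which at least $|I|/(2\Lambda)$ frequencies are *good*. Here $\xi$ is good if the value $\rho_\xi$ of $T_{\ell+n}(\xi,\cdot)$ on $B$ satisfies
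$$|\rho_\xi|\ge1/\Lambda,\qquad\operatorname{mean}_B|T_\ell(\xi,\cdot)-\rho_\xi|=O(\delta),\qquad\operatorname{mean}_B|T_0(\xi,\cdot)|=O(1).$$
Write $\xi=\xi_I+x|I|$ with $x\in[0,1)$. Split $B$ into consecutive sets $B_k$, $k\in[2^n]$, of $2^\ell$ samples each. For good $\xi$, define
$$v_\xi(k)=\rho_\xi^{-1}e^{2\pi i(\xi-\xi_I)t_B}\operatorname{mean}_{t\in B_k}\big(\mathcal G(\xi,t)e^{2\pi i\xi_It}\big).$$
These vectors span a space of dimension at most $r$. On $B_k$ we have $(\xi-\xi_I)(t-t_B)=xk2^{-n}+O(2^{-n})$, so
$$\operatorname{mean}_k\big|v_\xi(k)-e^{-2\pi ixk2^{-n}}\big|=O(\delta).$$

Since $|I|\ge2^n\ge L$, we can choose $r+1$ good frequencies whose parameters $x_0,\dots,x_r$ are separated by $\Omega(1/r)$. Their vectors are linearly dependent. After relabelling, there are coefficients with $|a_j|\le|a_0|=1$ such that
$$g(k)=\sum_{j=0}^ra_je^{-2\pi ix_jk2^{-n}}\qquad\text{satisfies}\qquad\operatorname{mean}_k|g(k)|=O(r\delta).$$

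Let $b$ be the power of two with $2r\le b<4r$. Let $\mathsf S$ shift $k$ by $2^n/b$, and put $\zeta_j=e^{-2\pi ix_j/b}$. For every $k<2^{n-1}$,
$$\Big|\prod_{j=1}^r(\mathsf S-\zeta_j)g(k)\Big|=\prod_{j=1}^r|\zeta_0-\zeta_j|\ge(c/r^2)^r$$
with a constant $c>0$. The operator uses only values of $g$ on $[2^n]$, and the moduli of its coefficients sum to at most $2^r$. Thus $\operatorname{mean}_k|g(k)|\ge\frac12\big(c/(2r^2)\big)^r$.

Comparing the two bounds gives
$$(\tfrac12-o(1))\log L=\log(1/\delta)\le2r\log r+O(r).$$
Since $\log r\le\log\log L$, the lemma follows. ∎

*Proof of Proposition 5.* Near almost every input, each ReLU acts as multiplication by $0$ or by $1$. The outputs of a level-$\ell$ rectangle depend on its inputs only through one variable $Z^{(\ell)}_{g,h}\in\mathbb R^r$. So almost every Jacobian of $\mathcal B$ satisfies the rank hypothesis of Lemma 9.

(i) Let $\mathcal G$ be the matrix of $\mathcal B$. If $p\le2$, testing on coordinate vectors gives $\mathbb E|T_0-1|\le1/2$. If $p>2$, testing on sign vectors gives
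$$\sum_t\big|\operatorname{Re}\big(\omega(\mathcal G-\mathcal K)(\xi,t)\big)\big|\le N/2$$
for all $\xi$ and all $|\omega|=1$. Averaging over $\omega$ yields $\mathbb E|T_0-1|\le\pi/4$. In both cases $\mathbb E|T_\ell-1|\le\pi/4$ for all $\ell$, so $\Pr(|T_\ell-1|\le0.9)\ge0.1$. Lemma 9 applies with $\Lambda=10$.

(ii) On the unit sphere, $\operatorname{Re}\langle\mathcal B(f),\mathcal Kf\rangle\ge N/2$. By the divergence theorem, the mean of $\mathcal B(f)(\xi)\,f(t)$ over the sphere equals $1/N$ times the mean of $\partial\mathcal B(f)(\xi)/\partial f(t)$ over the ball. Hence some Jacobian $\mathcal G$ satisfies both the rank hypothesis and $\operatorname{Re}\mathbb ET_0\ge1/2$.

The Lipschitz bound gives $\mathbb E|T_0|^2\le\Lambda_0^2$. Thus $\mathbb E|T_\ell|\ge1/2$ and $\mathbb E|T_\ell|^2\le\Lambda_0^2$ for all $\ell$. Values below $1/4$ contribute at most $1/4$ to $\mathbb E|T_\ell|$, and values above $8\Lambda_0^2$ contribute at most $1/8$. So
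$$\Pr\big(1/4\le|T_\ell|\le8\Lambda_0^2\big)\ge\frac1{64\Lambda_0^2},$$
and Lemma 9 applies with $\Lambda=64\Lambda_0^2$. ∎
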